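# How Many Motifs Does an Aperiodic Sign Pattern Guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple cycle reservoir is coupled to its input through a pattern of $N$ signs. Periodic patterns give temporal kernels with few motifs, and the standard remedy is to choose an aperiodic one. We determine how much richness this remedy guarantees. Suppose that all nontrivial cyclic autocorrelations of the pattern tend to zero and that the spectral radius is $1-O(1/N)$. In the worst case, the share of the kernel's trace carried by the $k$ leading motifs tends to: **(1)** zero, if $k\ll\log N$; **(2)** exactly $2/\pi$, if $\log N\ll k\ll \log^2N/(\log\log N)^{18}$; **(3)** one, if $k\gg\log^2N$. We also treat every other level of autocorrelation and track the dependence on the spectral radius. The main tool is a structure theorem for $\pm1$-valued functions on finite abelian groups: if $s$ characters carry noticeably more than $2/\pi$ of the Fourier weight, then the span of $\tilde O(\sqrt s)$ characters carries a constant fraction of it.

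## 1 Introduction

Reservoir models process a time series with a fixed dynamical system and train only a readout from its state. One of the most economical designs is the simple cycle reservoir of Rodan and Tiňo [1]. Its $N$ units form a ring with a common weight $\nu$, and its input weights differ only in sign. The one recommendation about the signs is that they should be aperiodic.

Tiňo [2] explained this recommendation by regarding a linear reservoir as a kernel on time series. The kernel compares two series through their projections on a family of weighted *motifs*. If the signs have period $p$, there are at most $p$ motifs [2, Theorem 7.2]. The aperiodic patterns tested in [2], at $N=100$ and $\nu=0.995$, gave a full set of $N$ varied motifs, and aperiodicity was singled out as the decisive property. Later work compared the cycle with other topologies through the controllability matrix [3], proved universality [4], and identified the motifs at $\nu=1$ with the Fourier basis [5]. None of these results gives a converse to the theorem on periodic patterns.

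We ask how strong such a converse can be. Let $S_k$ be the share of the total squared motif weight carried by the $k$ leading motifs. For $1-\nu=O(1/N)$, and for patterns whose autocorrelations are at most $\gamma+o(1)$ in modulus, we obtain the following answer (Corollary 6.3).

| Number of motifs | Largest possible limit of $S_k$ |
|---|---|
| $1\ll k\ll\log N$ | $\gamma$ |
| $\log N\ll k\ll\log^2N/(\log\log N)^{18}$ | $\gamma+\frac2\pi(1-\gamma)$ |
| $k\gg\log^2N$ | $1$ |

Thus $(\log N)^{2-o(1)}$ motifs are always needed to capture nearly all of the kernel. The exponent 2 cannot be improved, even when all shifts of the pattern are nearly orthogonal.

The difficult part is the bound in the middle row. It requires generating the frequencies at which a $\pm1$-valued function $w$ has Fourier coefficients of size at least $1/D$ from few frequencies. For balanced functions, Chang's lemma [6] gives $O(D^2)$ generators, which corresponds to the scale $k\approx\log N$. Sanders [7] obtains $O(D\log(2\|\hat w\|_1))$ generators, but here $\|\hat w\|_1$ may be a power of $N$. On $\mathbb F_2^n$, Sanyal [8] showed that a function with only $s$ nonzero coefficients has Fourier dimension $O(\sqrt s\log s)$; see [9] for refinements. The square-root savings in [7, 8] need control of the small coefficients. Theorem 5.2 obtains this saving with no such control, leaving out only the weight that a Gaussian component can carry. For the coordinate characters of the cube, that weight is described by the $2/\pi$ theorem of Khot, Kindler, Mossel and O'Donnell [10].

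We borrow the idea of merging vectors by sending a random sample of them to zero from lower bounds for three-query codes [11, 12]. Our examples adapt clipped Gaussian noise [13], the Salem–Zygmund central limit theorem [14], and the address function (see [8]).

Section 2 fixes the setting, and Section 3 relates motifs to the spectrum of the pattern. Sections 4 and 5 prove the structure theorem. Section 6 constructs the extremal patterns, and Section 7 discusses the results.

## 2 Preliminary notions and intuitions

We regard states as functions on $\mathbb Z_N$, with inner product $\langle f,g\rangle=\mathbb E_xf(x)\overline{g(x)}$ for uniform $x$. The reservoir is
$$\mathbf x(t)=\nu P\,\mathbf x(t-1)+w\,u(t),$$
where $(Pf)(x)=f(x-1)$, $0<\nu\le1$ and $w:\mathbb Z_N\to\{\pm1\}$. As in [2], the past horizon $\tau$ is a multiple of $N$, and the temporal kernel has metric tensor
$$Q_{ij}=\nu^{i+j}\langle P^iw,P^jw\rangle,\qquad 0\le i,j<\tau .$$
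The motifs are the eigenvectors of $Q$ with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and their weights are $\lambda_i^{1/2}$. We study
$$S_k=(\lambda_1+\dots+\lambda_k)/\operatorname{tr}Q .$$

The nonzero eigenvalues of $Q$ are those of the operator $f\mapsto\sum_{n<\tau}\nu^{2n}\langle f,P^nw\rangle P^nw$. Since $P^N=I$, Ky Fan's maximum principle gives
$$S_k=\max_{\dim F\le k}\ \sum_{n=0}^{N-1}\kappa_n\|\Pi_FP^nw\|^2,\qquad \kappa_n=\frac{\nu^{2n}}{\sum_{j<N}\nu^{2j}}. \tag{1}$$
Here $\Pi_F$ is the orthogonal projection, and $F$ may be taken real or complex.

The spectral radius enters our results through $b=N\kappa_0$, which satisfies
$$\max\{1,N(1-\nu^2)\}\le b\le1+N(1-\nu^2).$$
So $b$ is bounded exactly when $1-\nu=O(1/N)$. Since $\kappa_n\ge\kappa_0\sum_{j\ge n}\kappa_j$, we also have
$$\sum_{n\ge t}\kappa_n\le e^{-tb/N}\qquad(t\ge0). \tag{2}$$

Aperiodicity in the literal sense guarantees nothing: a constant pattern with one sign flipped has $S_1\ge1-4/N$. We therefore measure it by
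$$\gamma(w)=\max_{a\ne0}|\rho(a)|,\qquad \rho(a)=\mathbb E_x\,w(x)w(x+a).$$
Periodic patterns have $\gamma(w)=1$. For fixed $\gamma\in[0,1)$, a sequence of patterns $w_N$ is **$\gamma$-aperiodic** if $\limsup_N\gamma(w_N)\le\gamma$.

Write $w=\sum_\xi\hat w(\xi)\chi_\xi$ in terms of the characters $\chi_\xi$. Then $\mu(\xi)=|\hat w(\xi)|^2$ is a symmetric probability measure, and $\rho=\sum_\xi\mu(\xi)\chi_\xi$. The **large spectrum**
$$\Lambda_D=\{\xi:|\hat w(\xi)|\ge1/D\}$$
has at most $D^2$ elements. The quantities $\rho$, $\gamma(w)$, $\mu$ and $\Lambda_D$ make sense on any finite abelian group.

The two thresholds have a simple explanation. About $d=\log N$ unrelated tones are needed to avoid a near recurrence within $N$ steps. Played together, the tones form a Gaussian signal, and after clipping to $\pm1$ they carry the share $2/\pi$ of the power. Played in turn as square waves, they need no clipping. Each then lasts only $N/d$ steps and spreads over about $d$ frequencies, making $d^2$ in all. Our task is to rule out every cheaper construction.

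## 3 Leading motifs and the input coupling

The first threshold follows from a standard packing argument.

**Theorem 3.1.** *For $0<\varepsilon\le1$, we have $S_k\le\gamma(w)+\varepsilon^2+(3/\varepsilon)^k\,b/N$.*

*Proof.* Take a real maximizer $F$ in (1) and cover its unit ball by at most $(3/\varepsilon)^k$ balls of radius $\varepsilon$. Group the indices $n$ according to a ball containing $\Pi_FP^nw$. For a group $I$, let $\bar w$ be the $\kappa$-weighted mean of the vectors $P^nw$, $n\in I$. Expanding the square gives $\|\bar w\|^2\le\gamma(w)+\kappa_0/\kappa(I)$. The projections have mean $\Pi_F\bar w$ and variance at most $\varepsilon^2$. Hence $I$ contributes at most $\kappa(I)(\gamma(w)+\varepsilon^2)+\kappa_0$ to (1). Now sum over the groups. $\square$

For larger $k$ we pass to the large spectrum.

**Theorem 3.2.** *For $D>0$, we have $\sqrt{S_k}\le\sqrt{\mu(\Lambda_D)}+\sqrt{kb}/D$.*

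*Proof.* Write $w=w'+w''$, where $w'$ collects the frequencies in $\Lambda_D$. For a unit vector $f$, Parseval's identity gives
$$\sum_n\kappa_n|\langle P^nw'',f\rangle|^2\le b\,\mathbb E_n|\langle P^nw'',f\rangle|^2=b\sum_{\xi\notin\Lambda_D}\mu(\xi)|\hat f(\xi)|^2\le b/D^2 .$$
Sum this over an orthonormal basis of $F$. Since $\|\Pi_FP^nw'\|^2\le\mu(\Lambda_D)$, the triangle inequality in (1) finishes the proof. $\square$

## 4 Additive relations among frequencies

A sum of many small characters can fail to be Gaussian only if its frequencies satisfy many short additive relations. We show that about $D$ generators suffice to account for almost all such relations among $D^2$ frequencies.

We work in an arbitrary abelian group. Fix integers $m,D\ge3$ and put
$$K=\lceil D\log D\rceil,\qquad M=D^{4m}.$$
Implied constants in this section depend only on $m$.

### 4.1 Boxes and clusters

The **box** with a finite set $R$ of generators and integer length $n\ge1$ is
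$$B=\Big\{\sum_{r\in R}n_rr:\ n_r\in\mathbb Z,\ |n_r|\le n\Big\}.$$
We keep $R$ and $n$ as part of the data. The box $tB$ has the same generators and length $tn$. A **step** adds at most $mK$ generators, possibly none, and multiplies the length by $M$.

Let $\Omega$ be a finite symmetric set carrying a symmetric probability measure $\sigma$. Join two points of $\Omega$ if their difference lies in $B$, and call the connected components **$B$-clusters**. Negation permutes the clusters. Two points of one cluster differ by an element of $|\Omega|B$.

For $B'\supseteq B$, a $B$-cluster is **absorbed at $B'$** if its $B'$-cluster contains another $B$-cluster of at least the same mass. Each $B'$-cluster contains at most one unabsorbed $B$-cluster.

**Lemma 4.1.** *Let $T\ge1$ and $\eta>0$. From any box one can reach, in at most $2T\eta^{-1}\log|\Omega|$ steps, a box $B_*$ with the following property. If $B'$ is at most $T$ steps from $B_*$, then the $B_*$-clusters absorbed at $B'$ have total mass at most $\eta$.*

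*Proof.* The entropy of the partition into clusters lies in $[0,\log|\Omega|]$. An absorbed cluster becomes part of a cluster of at least twice its mass. So whenever the property fails, at most $T$ steps lower the entropy by more than $\eta\log2$. This can happen at most $2\eta^{-1}\log|\Omega|$ times. $\square$

### 4.2 Intact relations

Let $A$ be a set of at most $D^2+1$ group elements, with a probability measure $\alpha$. Write $\operatorname{prod}^*$ for the product of a list with its second largest entry omitted. Being a product of order statistics, it is nondecreasing in each nonnegative entry. The weight of a tuple $z\in A^q$ is
$$v(z)=K^{q-2}\operatorname{prod}^*\big(\alpha(z_1),\dots,\alpha(z_q)\big).$$
Call $z$ **intact at $B'$** if

- **(a)** no nonempty proper subsum of $z$ lies in $B'$, and
- **(b)** there are no $i$ and $\xi\in A\setminus\{z_i\}$ with $\alpha(\xi)\ge\alpha(z_i)$ and $z_i-\xi\in B'$.

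The set of intact tuples shrinks as $B'$ grows.

**Theorem 4.2.** *From any box $B$ one can reach, in $O(\log^2D)$ steps, a box $B'$ with the following property. The tuples $z\in A^q$, $3\le q\le m$, that have sum in $B$ and are intact at $B'$ have total weight $O(1)$.*

*Proof.* We may treat the values of $q$ one after another, so fix $q$. Let $V(B')$ be the total weight of the $q$-tuples with sum in $B$ that are intact at $B'$. Initially $V(B)\le K^q|A|^q=D^{O(1)}$. It therefore suffices to pass, in $O(\log D)$ steps, from any box $B_1\supseteq B$ to a box $B_2$ with
$$V(B_2)\le\tfrac12V(B_1)+O(1). \tag{3}$$

Assume $V(B_1)>0$. Draw a random tuple $X$ from those counted by $V(B_1)$, with probability proportional to $v$. For $\emptyset\ne U\subsetneq[q]$, put $X_U=\sum_{i\in U}X_i$.

Let $\Omega$ consist of all sums of at most $q$ elements of $A\cup(-A)$. Then $|\Omega|\le D^{3m}$, so
$$q|\Omega|+q+1\le M. \tag{4}$$
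Let $\sigma$ be the average of $\alpha$, the laws of the $X_U$, and the reflections of all these measures. Each of them is at most $c_*\sigma$, where $c_*=2^{q+1}$. Apply Lemma 4.1 to $B_1$, with $T=1$ and a small constant $\eta$ chosen below. This gives $B_*$, and we set $B_2=MB_*$.

Let $Y_U$ be the $B_*$-cluster of $X_U$. For a family $\mathcal A$ of sets $U$, let $\mathbb P_{\mathcal A}$ be the probability of the observed value of $(Y_U)_{U\in\mathcal A}$. Define
$$\theta_U=K\sigma(Y_U),\qquad \Psi(\mathcal A)=\frac{K\,\mathbb P_{\mathcal A}}{\prod_{U\in\mathcal A}\theta_U}.$$
All of these are functions of $X$. Since the entries of $X$ sum to an element of $B\subseteq B_*$, we always have
$$Y_{U^c}=-Y_U,\qquad \theta_{U^c}=\theta_U,\qquad K\,\mathbb P_{\{U\}}\le c_*\theta_U. \tag{5}$$
We next establish three facts, each of which fails with probability $O(\eta)$.

*Fact 1. If $\mathcal A$ consists of disjoint sets with union $I\ne[q]$, then $\mathbb P_{\mathcal A\cup\{I\}}\ge\frac12\mathbb P_{\mathcal A}$.*

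The clusters $(Y_U)_{U\in\mathcal A}$ determine $X_I$ up to $q|\Omega|B_*\subseteq B_2$. They therefore determine its $B_2$-cluster, and leave at most one possible value of $Y_I$ that is unabsorbed at $B_2$. If the fact fails, then either $Y_I$ is absorbed, or its conditional probability of being absorbed exceeds $1/2$. These events have probability at most $c_*\eta$ and $2c_*\eta$, respectively.

*Fact 2. For any families $\mathcal A,\mathcal A'$ and any nonempty $I\subsetneq[q]$,*
$$\mathbb P_{\mathcal A\cup\mathcal A'}\ge\eta\,\mathbb P_{\mathcal A\cup\{I\}}\,\mathbb P_{\mathcal A'\cup\{I\}}/\mathbb P_{\{I\}} .$$

The left side is at least $\mathbb P_{\mathcal A\cup\mathcal A'\cup\{I\}}$. The right side sums to at most $\eta$ over the joint values of these clusters. So the values violating the inequality have total probability at most $\eta$.

*Fact 3. Let $U_1,\dots,U_\ell$ partition $[q]$, with $\ell\ge3$. If $Y_{U_1}\ne-Y_{U_2}$ and $\theta_{U_1}\le\theta_{U_2}$, then $\Psi(\mathcal A)>1$ for some family $\mathcal A$ of at least two blocks that contains $U_1$ but not $U_2$.*

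Let $E$ be the event that this fails, and put $J_0=\{3,\dots,\ell\}$. For a cluster $y$, a set $J\subseteq J_0$ and clusters $y_J=(y_j)_{j\in J}$, put
$$f_y(y_J)=\Pr\big(E,\ Y_{U_1}=y,\ Y_{U_j}=y_j\text{ for all }j\in J\big).$$
Write $f_y$ for the value at $J=\emptyset$. The bound on the law of $X_{U_1}$ and the definition of $E$ give
$$f_y\le c_*\sigma(y),\qquad f_y(y_J)\le\sigma(y)\prod_{j\in J}K\sigma(y_j)\quad(J\ne\emptyset). \tag{6}$$

Sample clusters $C_{j,i}$, for $j\in J_0$ and $i\in[K]$, independently according to $\sigma$. Set
$$\Xi_y=\sum_{(i_j)\in[K]^{J_0}}\frac{f_y\big((C_{j,i_j})_{j\in J_0}\big)}{\prod_{j\in J_0}K\sigma(C_{j,i_j})}.$$
Then $\mathbb E\,\Xi_y=f_y$. In $\Xi_y^2$, group the pairs of index vectors by the set $J$ on which they agree. Using (6), we get
$$\mathbb E\,\Xi_y^2\le\sum_{J\subseteq J_0}\sum_{y_J}\frac{f_y(y_J)^2}{\prod_{j\in J}K\sigma(y_j)}\le2c_*\sigma(y)f_y .$$
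By Cauchy–Schwarz, $\sigma(y)\Pr(\Xi_y>0)\ge f_y/(2c_*)$. Hence, for some sample, the clusters $y$ with $\Xi_y>0$ have total mass at least $\Pr(E)/(2c_*)$.

Take one step from $B_*$, adding a point of each sampled cluster as a generator. If $\Xi_y>0$, then some outcome in $E$ has $X_{U_1}\in y$ and has $X_{U_3},\dots,X_{U_\ell}$ in sampled clusters. By (4), $X_{U_1}+X_{U_2}$ lies in the new box. Thus $y$ is joined to $-Y_{U_2}$, a different cluster of at least the same mass, and so $y$ is absorbed. The choice of $B_*$ now gives $\Pr(E)\le2c_*\eta$.

The three facts have $O(1)$ instances. Choose $\eta$ so that all instances hold simultaneously with probability at least $1/2$. Call an outcome *regular* if it satisfies them all and is intact at $B_2$.

For a partition $\mathcal U$ of $[q]$, let $t(\mathcal U)$ be the second largest of the numbers $\theta_U$, $U\in\mathcal U$. We claim that, for regular outcomes and partitions with $\ell\ge3$ blocks,
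$$\Psi(\mathcal U)\,t(\mathcal U)\ge c_\ell, \tag{7}$$
where $c_\ell>0$ depends only on $\ell$ and $m$.

We use induction on $\ell$. Put $t=t(\mathcal U)$, and let $U_1,U_2$ be the blocks with the two smallest values of $\theta$, so that $\theta_{U_1}\le\theta_{U_2}\le t$. Condition (a) gives $Y_{U_1}\ne-Y_{U_2}$, so Fact 3 supplies a family $\mathcal A$. Let $I$ be its union, and consider the partitions
$$\mathcal U_1=\mathcal A\cup\{I^c\},\qquad \mathcal U_2=(\mathcal U\setminus\mathcal A)\cup\{I\}.$$
Fact 1 and (5) give
$$\Psi(\mathcal U_1)\,\theta_I\ge\tfrac12\Psi(\mathcal A)>\tfrac12. \tag{8}$$
If $I^c=U_2$, then $\mathcal U_1=\mathcal U$ and $\theta_I\le t$, so (7) follows. This covers the base case $\ell=3$.

Otherwise, $\mathcal U_1$ and $\mathcal U_2$ each have between $3$ and $\ell-1$ blocks. Fact 2 and (5) give
$$\Psi(\mathcal U)\ge(\eta/c_*)\,\Psi(\mathcal U_1)\,\Psi(\mathcal U_2)\,\theta_I. \tag{9}$$
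At most one block of $\mathcal U$ has $\theta_U>t$. There are two cases.

- If $\theta_I\le t$, then $t(\mathcal U_2)\le t$. Insert (8) and the induction hypothesis for $\mathcal U_2$ into (9).
- If $\theta_I>t$, then $t(\mathcal U_1)$ and $t(\mathcal U_2)$ are both at most $\theta_I$, and one of them is at most $t$. Insert the induction hypothesis for both partitions into (9).

In either case (7) follows.

Finally, apply (7) to the partition $\mathcal U$ into singletons. Since $\theta_{\{i\}}\ge K\alpha(X_i)/c_*$, we obtain $v(X)=O(\mathbb P_{\mathcal U})$ for every regular outcome. By condition (b), different regular outcomes have different cluster vectors $(Y_{\{i\}})_i$. Their values of $\mathbb P_{\mathcal U}$ therefore sum to at most 1, and their total weight is $O(1)$. The remaining tuples counted by $V(B_2)$ have weight at most $V(B_1)/2$. This proves (3). $\square$

## 5 The large spectrum of a sign pattern

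The constant $2/\pi$ comes from an elementary Gaussian inequality. From now on, $Z$ denotes a standard normal variable.

**Lemma 5.1.** *For real $s,t$, we have $\mathbb E|t+sZ|\le(t^2+\frac2\pi s^2)^{1/2}$.*

*Proof.* We may assume $s=1$ and $t\ge0$. Let $f(t)=\mathbb E|t+Z|$, so that $f'(0)=0$ and $f''=2\varphi$, where $\varphi$ is the normal density. The function $h=t-ff'$ vanishes at $0$ and at infinity, and $h''=2t\varphi\cdot(f-3f'/t)$. The last factor increases to infinity, since $f$ does and $f'$ is concave. So $h$ is first concave and then convex, which forces $h\ge0$. Integrating gives $f(t)^2\le t^2+f(0)^2$. $\square$

**Theorem 5.2.** *For each $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$ with the following property. Let $G$ be a finite abelian group, $w:G\to\{\pm1\}$, and $D\ge c_\varepsilon$ an integer. Then the dual group contains a box $B$, with at most $c_\varepsilon D\log^4D$ generators and length at most $\exp(c_\varepsilon\log^4D)$, such that*
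$$\mu(\Lambda_D)\le\tfrac2\pi+\big(1-\tfrac2\pi\big)\mu(B)+8\varepsilon, \tag{10}$$
$$\mu(B)\le\gamma(w)+|G|^{-1}\exp(c_\varepsilon D\log^8D)+\varepsilon. \tag{11}$$

*Proof.* Choose $m\ge3$ and $\delta>0$ so that the following holds. If $0\le s\le1/\varepsilon$, and the first $m$ moments of a real random variable $Y$ are within $\delta$ of those of $sZ$, then
$$\mathbb E|t+Y|\le\mathbb E|t+sZ|+\varepsilon\quad\text{for all real }t. \tag{12}$$
Such a choice exists by compactness, because convergence of all moments to those of a Gaussian implies convergence in the 1-Wasserstein distance. Take $K$ and $M$ as in Section 4. Implied constants now depend only on $\varepsilon$, and $D$ is assumed large.

*Choice of boxes.* On $\Omega=\Lambda_D\cup\{0\}$, let $\sigma(\xi)=\mu(\xi)/2$ for $\xi\ne0$, and put the remaining mass at $0$. Apply Lemma 4.1 to the box with no generators and length 1. Use $\eta=\varepsilon$, and a value $T=O(\log^2D)$ large enough to cover the steps in the next paragraph. After $O(\log^3D)$ steps we obtain a box $B_0$ whose generators $R$ and length $n$ satisfy
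$$|R|=O(D\log^4D),\qquad \log n=O(\log^4D).$$
The box in the theorem is $B=MB_0$.

Pick a representative $\xi_C$ of each $B_0$-cluster $C$. The representatives form the set $A$, with $\alpha(\xi_C)=\sigma(C)$. Obtain $B_1\supseteq M^4B_0$ in four steps, adding as generators the at most $K$ representatives with $\mu(C)\ge1/K$. For $i=1,\dots,m$, obtain $B_{i+1}$ by applying Theorem 4.2 to $MB_i$.

Let $C_0\subseteq B$ be the cluster of $0$. Call any other $B_0$-cluster *good* if it is not absorbed at $B_{m+1}$. The remaining clusters have total $\mu$-mass at most $2\varepsilon$. The family of good clusters is symmetric, and their representatives satisfy condition (b) at every $B_i$. Since $\sigma(C_0)\ge1/2$, good clusters $C,C'$ satisfy
$$\xi_C\notin B_{m+1},\qquad \mu(C)<1/K,\qquad \xi_C+\xi_{C'}\in B_{m+1}\ \Rightarrow\ C'=-C. \tag{13}$$

Put $p_C=\sum_{\xi\in C}\hat w(\xi)\chi_\xi$ and
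$$p_0=p_{C_0},\qquad p=\sum_{C\text{ good}}p_C,\qquad s(x)^2=\sum_{C\text{ good}}|p_C(x)|^2 .$$
Both $p_0$ and $p$ are real, and $p_{-C}=\overline{p_C}$. For good $C$,
$$\|p_C\|^2=\mu(C),\qquad \|p_C\|_\infty\le\sum_{\xi\in C}|\hat w(\xi)|\le D\mu(C)\le1/\log D. \tag{14}$$

*A distribution of shifts.* Put $L=M^3n$. Let $\omega$ be the probability measure on $G$ proportional to
$$\phi(a)=\prod_{r\in R}\Big|\frac1L\sum_{j=0}^{L-1}\chi_r(a)^j\Big|^{2M}.$$
The numbers $\hat\omega(h)=\mathbb E_{a\sim\omega}\chi_h(a)$ lie in $[0,1]$ and vanish outside $M^4B_0$. Each factor of $\phi$ is a Laurent polynomial in $\chi_r(a)$ with fewer than $2ML$ coefficients. These are nonnegative and sum to 1, and the constant one is the largest. Hence the uniform mean of $\phi$ is at least $(2ML)^{-|R|}=\exp(-O(D\log^8D))$, and
$$\omega(0)\le|G|^{-1}\exp(O(D\log^8D)).$$

If $|\chi_r(a)-1|>4/L$ for some $r\in R$, then $\phi(a)\le4^{-M}$. Such $a$ have total $\omega$-mass at most $2^{-M}$. All other $a$ satisfy $|\chi_h(a)-1|\le4|R|/M^2$ for $h\in B$. Therefore
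$$\mathbb E_{a\sim\omega}|\chi_h(a)-1|\le1/M\qquad(h\in B). \tag{15}$$
This proves (11), because
$$(1-1/M)\,\mu(B)\le\sum_\xi\mu(\xi)\hat\omega(\xi)=\mathbb E_{a\sim\omega}\,\rho(a)\le\gamma(w)+\omega(0).$$

*Gaussian moments.* Fix $x\in G$ and $1\le j\le m$. Expand $p(x+a)^j$, and in the factors depending on $a$ replace every frequency by its representative. This changes each sum of $j$ frequencies by an element of $B$. By (14) and (15),
$$\mathbb E_{a\sim\omega}\,p(x+a)^j=\sum_{C_1,\dots,C_j\text{ good}}\hat\omega(\xi_{C_1}+\dots+\xi_{C_j})\prod_{i=1}^jp_{C_i}(x)+O(D^m/M). \tag{16}$$

Call a tuple of clusters *paired* if it can be divided into pairs $(C,-C)$. For such a tuple the factor $\hat\omega$ is $1+O(1/M)$. For even $j$, summing the products over all pairings and all choices of clusters gives $(j-1)!!\,s(x)^j$. A tuple is counted more than once only if two of its pairs use the same $\{C,-C\}$. By (14), this excess is $O(s(x)^{j-2}/\log^2D)$. Up to these errors, the paired tuples contribute $s(x)^j\,\mathbb EZ^j$. For odd $j$ there are none, and $\mathbb EZ^j=0$.

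Now take an unpaired tuple with $\hat\omega\ne0$. Its representatives have sum in $2B_1$. Split it recursively as follows. If a part at level $i$ has sum in $2B_i$ and a nonempty proper subsum in $B_{i+1}$, divide it at that subsum. The two new parts are at level $i+1$ and have sums in $2B_{i+1}$. Sizes decrease at each split, so no level exceeds $m$.

By (13), no final part is a singleton, and the final parts of size two are pairs $(C,-C)$. So at least one final part has size $q\ge3$. Each such part belongs to the family $\mathcal E$ of good tuples, of sizes $3$ to $m$, whose representatives have sum in $MB_i$ and are intact at $B_{i+1}$ for some $i\le m$. Put
$$\Delta(x)=\sum_{(C_1,\dots,C_q)\in\mathcal E}\ \prod_i|p_{C_i}(x)| .$$
Summing over the possible final partitions shows that the unpaired tuples contribute $O\big(\Delta(x)(1+s(x)^2+\Delta(x))^m\big)$ to (16).

To average a term of $\Delta$, apply Cauchy–Schwarz to its two heaviest clusters and the supremum bound in (14) to the others. This gives
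$$\mathbb E_x\prod_i|p_{C_i}(x)|\le D^{q-2}\operatorname{prod}^*\big(\mu(C_1),\dots,\mu(C_q)\big)\le2^m\frac DK\,v(\xi_{C_1},\dots,\xi_{C_q}).$$
Theorem 4.2 now yields $\mathbb E_x\Delta=O(1/\log D)$. Also $\mathbb E_xs(x)^2\le1$.

By Markov's inequality, outside an exceptional set of $x$ of measure at most $2\varepsilon^2$, we have $s(x)\le1/\varepsilon$ and $\Delta(x)\le(\log D)^{-1/2}$. For these $x$ and large $D$, the first $m$ moments of $p(x+a)$, $a\sim\omega$, are within $\delta$ of those of $s(x)Z$.

*Correlation with the signs.* Put $c=2/\pi$, $\psi=cp_0+p$ and
$$y=\langle w,\psi\rangle=c\,\mu(C_0)+\|p\|^2 .$$
Since $|w|=1$, we have $y\le\mathbb E_x\mathbb E_{a\sim\omega}|\psi(x+a)|$. As $\|\psi\|\le1$, the exceptional $x$ contribute at most $\sqrt2\,\varepsilon$. By (15), replacing $p_0(x+a)$ by $p_0(x)$ costs at most $D/M$. Hence (12), Lemma 5.1 and Jensen's inequality give
$$y\le\mathbb E_x\sqrt{c^2p_0(x)^2+c\,s(x)^2}+3\varepsilon\le\sqrt{cy}+3\varepsilon\le\frac{c+y}2+3\varepsilon .$$
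Thus $y\le c+6\varepsilon$. Finally,
$$\mu(\Lambda_D)\le\mu(C_0)+\|p\|^2+2\varepsilon=y+(1-c)\mu(C_0)+2\varepsilon,$$
which proves (10). $\square$

On $\mathbb F_2^n$ a box is a subspace. Suppose that $s$ characters carry weight $1-\delta$, for a fixed $\delta>0$. Applying (10) with small $\varepsilon$ and $D\approx\sqrt{s/\varepsilon}$ gives a subspace of dimension $O_\delta(\sqrt s\log^4(2s))$ that carries weight $1-3\delta$. This is a version of Sanyal's theorem for approximately sparse functions. On $\mathbb Z_N$ we obtain the lower bound on richness.

**Theorem 5.3.** *If the patterns $w_N$ are $\gamma$-aperiodic and $kb=o\big(\log^2N/(\log\log N)^{18}\big)$, then*
$$\limsup_{N\to\infty}S_k\le\gamma+\tfrac2\pi(1-\gamma).$$

*Proof.* Take $D=\lfloor\log N/(\log\log N)^9\rfloor$. Then $kb=o(D^2)$ and $D\log^8D=o(\log N)$. Combine Theorems 3.2 and 5.2, let $N\to\infty$, and then let $\varepsilon\to0$. $\square$

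## 6 Extremal examples

### 6.1 A clipped sum of tones

**Theorem 6.1.** *Let $\gamma\in[0,1)$, and let $d=d_N\le\log^2N$ be integers with $d/\log N\to\infty$. There is a $\gamma$-aperiodic sequence of patterns such that, for any spectral radii,*
$$\liminf S_k\ge\gamma\ \ \text{if }k\to\infty,\qquad \liminf S_k\ge\gamma+\tfrac2\pi(1-\gamma)\ \ \text{if }k/d\to\infty .$$

*Proof.* Put $\xi_0=1$, and draw $\xi_1,\dots,\xi_d$ independently and uniformly from $\mathbb Z_N$. With probability tending to one, both of the following hold.

1. There is no integer relation $\sum_{j=0}^dn_j\xi_j=0$ with $0<\sum_j|n_j|\le\sqrt{\log N}$. Indeed, there are $N^{o(1)}$ candidates, each of probability at most $\sqrt{\log N}/N$.
2. For all $a\ne0$, we have $\big|\frac1d\sum_{j=1}^d\cos(2\pi\xi_ja/N)\big|\le2\sqrt{(\log N)/d}$. By Hoeffding's inequality, each $a$ fails with probability at most $2/N^2$.

Fix such frequencies and put
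$$g(x)=\sqrt{2/d}\ \sum_{j=1}^d\cos(2\pi\xi_jx/N).$$
Let $w(x)=1$ for $0\le x<\gamma N$, and $w(x)=\operatorname{sign}g(x)$ otherwise, with $\operatorname{sign}0=1$.

Take any shifts $a=a_N\ne0$ and a uniform $x$. By property 1, each fixed joint moment of $\chi_{\pm1}(x)$, $g(x)$ and $g(x+a)$ eventually equals its value for independent uniform phases. By the central limit theorem and property 2, the triple $(x/N,g(x),g(x+a))$ therefore converges in law to three independent variables, one uniform and two standard normal. The fourth moment of $g$ stays bounded.

Along a subsequence on which $a/N$ converges, $\rho(a)$ consequently tends to the length of the intersection of two arcs of length $\gamma$. So the patterns are $\gamma$-aperiodic.

Let $\phi$ be a fixed real trigonometric polynomial of degree $r$ on $\mathbb R/\mathbb Z$. The function
$$\tilde w(x)=\phi(x/N)+\sqrt{2/\pi}\,\big(1-\phi(x/N)\big)g(x)$$
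lies in a $P$-invariant space of dimension at most $(2r+1)(2d+1)$. Once $k$ exceeds this dimension, (1) gives $S_k\ge1-\|w-\tilde w\|^2$. Let $N\to\infty$, and then let $\phi\to\mathbf 1_{[0,\gamma)}$ in $L^2$. The error $\|w-\tilde w\|^2$ tends to
$$(1-\gamma)\,\mathbb E\big(\operatorname{sign}Z-\sqrt{2/\pi}\,Z\big)^2=(1-\gamma)(1-2/\pi).$$
This proves the second claim. For the first, use $\tilde w(x)=\phi(x/N)$, which needs dimension $2r+1$ and has limiting error $1-\gamma$. $\square$

The real-valued coupling $g$ itself has vanishing autocorrelations and only $2d$ motifs. Theorem 5.3 therefore depends essentially on the input weights being signs.

### 6.2 Square waves played in turn

**Theorem 6.2.** *Let $N\ge5$, $1\le d\le N$ and $r\ge1$ be integers. There is a pattern with $\gamma(w)\le8\sqrt{(\log N)/d}$ such that, for every $\nu$,*
$$S_k\ge1-4/r\qquad\text{whenever}\qquad k\ge2rd\,(1+r^2d/b).$$

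*Proof.* Divide $\{0,\dots,N-1\}$ into $d$ intervals of length at most $2N/d$. On the $j$-th interval put
$$w(x)=\operatorname{sign}\cos2\pi(\zeta_jx+\zeta_j'),$$
where all $\zeta_j,\zeta_j'$ are independent and uniform on $[0,1)$.

The values of $w$ are pairwise independent uniform signs, so $\mathbb E\rho(a)=0$ for $a\ne0$. Changing one pair $(\zeta_j,\zeta'_j)$ changes $\rho(a)$ by at most $8/d$. The bounded differences inequality [15] gives $\Pr(|\rho(a)|>t)\le2e^{-t^2d/32}$. So the bound on $\gamma(w)$ fails with probability at most $2/N$.

Obtain $\tilde w$ by replacing the square wave with its Fourier sum of degree $r$. The omitted coefficients have squared sum at most $1/r$. Hence $\|w-\tilde w\|^2\le2/r$ with probability at least $1/2$. Fix an outcome that satisfies both bounds.

Let $h=\lceil N/(rd)\rceil$, and remove the first $h-1$ points of each interval. This removes at most $N/r$ points. Let $F_0$ be spanned by the functions $e^{2\pi il\zeta_jx}$, $1\le|l|\le r$, restricted to the $j$-th shortened interval, for $j=1,\dots,d$. Then $\dim F_0\le2rd$. For $0\le n<h$, the restriction of $P^n\tilde w$ to the shortened intervals lies in $F_0$. Thus $P^nw$ has squared distance at most $3/r$ from $F_0$.

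Let $F$ be the sum of the spaces $P^{ih}F_0$ with $0\le ih\le rN/b$. Its dimension is at most $2rd(1+r^2d/b)$, and it approximates every $P^nw$ with $0\le n\le rN/b$ equally well. By (2), the other indices have total weight at most $e^{-r}\le1/r$. Now apply (1). $\square$

The bounds and examples fit together as follows.

**Corollary 6.3.** *Fix $\gamma\in[0,1)$ and let $N\to\infty$, with $k$ and $\nu$ depending on $N$. The maximum of $\limsup S_k$ over all $\gamma$-aperiodic sequences of sign patterns equals*

1. *$\gamma$, if $k\to\infty$ and $k=o(\log(N/b))$;*
2. *$\gamma+\frac2\pi(1-\gamma)$, if $k/\log N\to\infty$ and $kb=o\big(\log^2N/(\log\log N)^{18}\big)$;*
3. *$1$, if $k/\log N\to\infty$ and $kb/\log^2N\to\infty$.*

*In each case some sequence attains this value as a limit along all $N$.*

*Proof.* The upper bounds in cases 1 and 2 are Theorems 3.1 and 5.3. Theorem 6.1 attains them, with any admissible $d$ in case 1 and with $d=\lfloor\min\{\sqrt{k\log N},\log^2N\}\rfloor$ in case 2. For case 3, apply Theorem 6.2 with $d=r\lceil\log N\rceil$, letting $r\to\infty$ sufficiently slowly. $\square$

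## 7 Discussion and Conclusion

The analysis in [2] shows that periodic signs impoverish the temporal kernel of a cycle reservoir. We have determined how far the reverse implication holds.

1. Aperiodicity, measured by autocorrelations, forces some richness. For $1-\nu=O(1/N)$ and any fixed $\gamma<1$, capturing nearly all of the kernel takes $(\log N)^{2-o(1)}$ motifs.

2. It forces no more than this. Patterns whose shifts are asymptotically orthogonal can place nearly all the weight on $(\log N)^{2+o(1)}$ motifs, and the share $2/\pi$ on $(\log N)^{1+o(1)}$ motifs.

3. The intermediate plateau belongs to the edge of stability. Its right end lies near $\log^2N/b$, so it disappears once $1-\nu$ reaches the order $(\log N)/N$.

4. A flat power spectrum is a much stronger design criterion than small autocorrelations. Theorem 3.2 with an empty large spectrum gives $S_k\le kb\max_\xi\mu(\xi)$. For independent random signs, $\max_\xi\mu(\xi)=O((\log N)/N)$ with high probability, so any fixed share requires at least order $N/(b\log N)$ motifs.

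These results are asymptotic and concern the worst case. They do not conflict with the rich kernels observed in [2] for the digits of $\pi$ and $e$. We have not optimized the power of $\log\log N$, and we do not know whether it can be removed.
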